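\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,geometry,algorithm,algpseudocode,hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\Ot}{\widetilde{O}}
\newcommand{\best}{\operatorname{best}}
\newcommand{\Search}{\texttt{search}}
\newcommand{\Collect}{\texttt{collect}}
\newcommand{\Texact}{\mathcal{T}_{\mathrm{exact}}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{claim}{Claim}
\newtheorem*{remark*}{Remark}

\title{Exact Linear Programming with $\Ot((nd)^{2/3})$\\ Quantum Row Queries}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We show that a linear program with $n$ constraints and $d$ variables can be solved exactly with $\Ot((nd)^{2/3})$ quantum row queries. The bound is independent of bit length and conditioning, and it is sublinear as soon as $n\gg d^2$. The $\Ot(\sqrt n\,d^3)$ bound of Objois and Vladu is sublinear only for $n\gg d^6$, and its later improvement to $\Ot(\sqrt n\,d^2)$ only for $n\gg d^4$.

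Our algorithm covers the feasible region of a uniform sample of the constraints by prisms, each of which conflicts with few constraints. It then runs a weighted majority vote over the prisms to decide which rows to search for. With $z$ integer variables, the same algorithm uses $\Ot(2^{z/3}(nd)^{2/3})$ queries, and the constant $1/3$ in the exponent cannot be lowered. These are bounds on query complexity: the computation between queries is exponential in $d$.
\end{abstract}

\section{Introduction}

The optimum of a linear program (LP) in $d$ variables is determined by about $d$ of its $n$ constraints. A classical algorithm must still read essentially all of them, because any unread constraint might cut off its answer. A quantum algorithm can check an answer with $O(\sqrt n)$ queries to the rows of the constraint matrix, so for tall programs it may also be able to find the answer with far fewer than $n$ queries.

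Apers and Gribling~\cite{AG23} studied this question for high-precision solutions. They gave a quantum interior point method, and observed that a cutting plane method combined with Grover search uses $\Ot(\sqrt n\,d)$ row queries.\footnote{In our results, $\Ot(\cdot)$ hides only factors polylogarithmic in $n$ and $d$. In the bounds of~\cite{AG23} it also hides the dependence on $\log(1/\varepsilon)$.} They asked for the smallest exponent $c$ such that a sublinear number of queries suffices when $n\gg d^c$. A lower bound of $\Omega(\sqrt{nd})$ holds already at constant precision~\cite{AGGW20,AG23}.

When a high-precision method is used to obtain an exact solution, its query count grows with the bit length of the input. Clarkson's algorithm~\cite{Cla95} has no such dependence. It solves $\Ot(d)$ small random subprograms, and after each one it raises the sampling weights of the violated constraints. Objois and Vladu~\cite{OV25} implemented the sampling by quantum search and obtained an exact solver with $\Ot(\sqrt n\,d^3)$ row queries. The best later bound we know of is $\Ot(\sqrt n\,d^2)$, reported for all LP-type problems in~\cite[Section 10.33.7]{Sen26}.

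Reweighting can be pushed a little further. If samples are kept between iterations, each iteration needs only $\Ot(d)$ new constraints, and the total is $\Ot(\sqrt n\,d^{3/2})$ queries (Section~\ref{sec:tall}). But $d$ successive searches for $d$ constraints each are no cheaper than reading the whole input when $n\le d^3$. This raises the following question.
\begin{center}
\emph{Can an LP be solved exactly with polynomially fewer than\\ $\min\{n,\sqrt n\,d^{3/2}\}$ quantum row queries?}
\end{center}

\subsection{Our Contributions}

We consider programs of the form
\begin{equation}\label{eq:lp}
\max_{x\in\D}\ \langle c,x\rangle\qquad\text{subject to } Ax\le b,
\end{equation}
where $A$ has $n$ rows and $d$ columns. The objective $c$ and the compact set $\D\subset\R^d$ are known, and the rows of $(A,b)$ are accessed by queries. Unless stated otherwise, $\D$ is convex. We make no assumption of feasibility or non-degeneracy. Our main result answers the question positively throughout the range $d^2\ll n\ll d^5$.

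\begin{theorem}\label{thm:main}
There is a quantum algorithm that, with high probability, finds an exact optimal solution of~\eqref{eq:lp} or reports that it is infeasible, using $\Ot\big((nd)^{2/3}\big)$ row queries.
\end{theorem}

Thus the exponent in the question of Apers and Gribling is at most $2$ even for exact solutions. For example, at $n=d^3$ none of the other bounds in Table~\ref{tab:exact} improves on reading the input, while Theorem~\ref{thm:main} gives $\Ot(n^{8/9})$. Together with the reweighting bound, the query complexity of exact linear programming is at most
\[
\Ot\big(\min\{\,n,\ (nd)^{2/3},\ \sqrt n\,d^{3/2}\,\}\big).
\]
For every fixed $\eta>0$ and all $n\ge d^{2+\eta}$, this saves a factor $d^{\Omega(1)}$ over the previous $\Ot(\min\{n,\sqrt n\,d^2\})$.

\begin{remark*}
Theorem~\ref{thm:main} improves the query bound of~\cite[Theorem 1]{OV25}, but not its running time, since our algorithm maintains $n^{O(d)}$ weights. It also uses the full content of a queried row, as in~\cite{AG23}. The algorithm of~\cite{OV25} searches using only violation tests, each charged as one row query. We do not prove a lower bound matching Theorem~\ref{thm:main}.
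\end{remark*}

\begin{table}[t]
\centering
\begin{tabular}{cccc}
\hline
\textbf{Reference} & \textbf{Model} & \textbf{Row queries} & \textbf{Sublinear when}\\ \hline
\cite{Cla95} & classical & $n$ & --\\
\cite{OV25} & quantum & $\Ot(\sqrt n\,d^3)$ & $n\gg d^6$\\
\cite{Sen26} & quantum & $\Ot(\sqrt n\,d^2)$ & $n\gg d^4$\\
Reweighting (Section~\ref{sec:tall}) & quantum & $\Ot(\sqrt n\,d^{3/2})$ & $n\gg d^3$\\ \hline
Theorem~\ref{thm:main} & quantum & $\Ot((nd)^{2/3})$ & $n\gg d^2$\\ \hline
\end{tabular}
\caption{Query bounds for exact linear programming that are independent of the bit length.}
\label{tab:exact}
\end{table}

\paragraph{Integer variables.}
We use convexity only to bound the number of constraints that certify the optimum. The algorithm therefore extends to mixed-integer programs.

\begin{theorem}\label{thm:mixed}
Let $\D=\mathcal C\cap(\Z^z\times\R^{d-z})$, where $\mathcal C$ is compact and convex. Then~\eqref{eq:lp} can be solved exactly, with high probability, using $\Ot\big(2^{z/3}(nd)^{2/3}\big)$ quantum row queries. For $z=d$ and $n=2^{d+1}-2$, every bounded-error quantum algorithm needs $\Omega(n)$ row queries.
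\end{theorem}

In particular, for pure integer programs the query speedup begins at $n=2^d$, up to factors polynomial in $d$.

\subsection{Overview of Approach}

Clarkson's analysis bounds the number of violated constraints separately for each candidate solution. We instead bound the number of violations over the whole run. To do so, we place the multiplicative weights on regions of space. The algorithm has four steps, of which the last three are repeated $\Ot(d)$ times.
\begin{enumerate}
\item \emph{Cover:} Read $m$ random constraints and cover their feasible region by weighted cells. From now on, each cell proposes its best point that satisfies all constraints found so far.
\item \emph{Clean:} While many constraints are each violated by a large share of the proposals, find one and penalize the cells whose proposals violate it.
\item \emph{Collect:} Find every constraint whose share exceeds a random threshold.
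\item \emph{Refine:} Penalize the half of the cells, by weight, with the worst proposals.
\end{enumerate}

\paragraph{Cells with few conflicts.}
Our cells are prisms, as in the vertical decomposition of an arrangement~\cite{CEGS91}. Ezra, Har-Peled, Kaplan and Sharir~\cite{EHKS17} exploit the fact that a prism is defined by only $2d$ hyperplanes, whereas a simplex of the bottom-vertex triangulation needs $\Theta(d^2)$. There are consequently $2^{\Ot(d)}$ cells. By the sampling argument of Clarkson and Shor~\cite{CS89}, all the points of any one cell \emph{together} violate only $M=\Ot(nd/m)$ constraints. Braverman, Kol, Moran and Saxena~\cite{BKMS19} use related ``containers'' in communication protocols.

\paragraph{Finding the right cell.}
If we knew which cell contains the optimum, we could find all its conflicting constraints with $O(\sqrt{nM})$ queries and be done. Our main technical result is that not knowing the cell costs only a further factor $\Ot(\sqrt d)$. The total is
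\[
m+\Ot\big(\sqrt{ndM}\big)=m+\Ot\big(nd/\sqrt m\big),
\]
and $m\approx(nd)^{2/3}$ gives Theorem~\ref{thm:main}.

The weights follow the weighted majority algorithm~\cite{LW94}. Charging quantum searches to the candidates they eliminate is familiar from oracle identification~\cite{Kot14}. The step specific to our problem is to balance this charge against progress towards an optimal basis. Call the weighted fraction of proposals that violate a constraint its \emph{score}, and let $\lambda\approx\sqrt{M/d}$. If at least $(\lambda/\tau)^2$ constraints have score at least $\tau$, then one of them can be found with $\Ot(\tau\sqrt n/\lambda)$ queries. It removes $\tau$ conflicts from an average cell, which has at most $M$ to lose. If this fails for every $\tau$, we draw $\tau$ uniformly and collect all constraints of score at least $\tau$, at expected cost $\Ot(\lambda\sqrt n)$. When half of the proposals are better than the optimum, the scores of the basis constraints sum to at least $1/2$, so we collect $\Omega(1)$ of them in expectation. The resulting costs, $M\sqrt n/\lambda$ and $d\lambda\sqrt n$, are equal.

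\paragraph{Handling the unknown optimum.}
We cannot tell whether half of the proposals are better than the optimum, and a binary search over the objective values of the cells could take $d$ steps or more. The refinement step avoids this search. It treats the cells as in binary search with lies~\cite{RMKWS80}. A cell whose proposal is better than the optimum is penalized only in rounds that make expected progress towards the basis, and there are few such rounds.

\subsection{Organization}

Section~\ref{sec:prelim} fixes notation and the query model. Section~\ref{sec:framework} shows how to solve a program given any cover with few conflicts. Section~\ref{sec:apps} constructs such covers and derives Theorems~\ref{thm:main} and~\ref{thm:mixed}. Section~\ref{sec:tall} records the reweighting bound for very tall programs. The proofs of the auxiliary results are in the appendices.

\section{Preliminaries}\label{sec:prelim}

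\subsection{Notation}

We assume $n\ge4$. Logarithms written $\log$ are to base $2$. A point $x$ \emph{violates} constraint $i$ if $\langle A_i,x\rangle>b_i$, where $A_i$ is the $i$th row of $A$. For $S\subseteq[n]$, let $P_S$ be the set of points of $\R^d$ that violate no constraint of $S$.

We write $x\succ y$ if $(\langle c,x\rangle,x_1,\dots,x_d)$ is lexicographically larger than $(\langle c,y\rangle,y_1,\dots,y_d)$. Every nonempty compact set $X$ has a unique largest point, denoted $\best(X)$. We set $\best(\emptyset)=\bot$ and place $\bot$ below all points. Define
\[
x_S=\best(\D\cap P_S),\qquad x^*=x_{[n]}.
\]
Solving~\eqref{eq:lp} means computing $x^*$, where $x^*=\bot$ indicates infeasibility.

Our algorithms read a set $S$ of rows and output $x_S$. Since $x_S\succeq x^*$ always holds, success probability $2/3$ suffices: the smallest output of $O(\log n)$ independent runs is then correct with probability $1-n^{-\Omega(1)}$.

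\subsection{Classes of Programs}

A \emph{certificate} is a set $B\subseteq[n]$ with $x_B=x^*$. Equivalently, every $x\in\D$ with $x\succ x^*$ violates a constraint of $B$.

We use the mixed-integer Helly theorem~\cite{Hof79,AvW12}. It states that if finitely many convex subsets of $\R^d$ have no common point in $\Z^z\times\R^{d-z}$, then the same is true of some subfamily of at most $2^z(d-z+1)$ sets. The case $z=0$ is Helly's theorem.

\begin{lemma}\label{lem:helly}
Let $\D=\mathcal C\cap(\Z^z\times\R^{d-z})$ with $\mathcal C$ compact and convex. Every $S\subseteq[n]$ has a subset $B$ with $x_B=x_S$ and $|B|\le2^z(d-z+1)$.
\end{lemma}

\begin{proof}
The set $\{x\in\mathcal C:x\succ x_S\}$ is convex. This set and the halfspaces indexed by $S$ have no common point in $\Z^z\times\R^{d-z}$. Let $B$ index the halfspaces in the subfamily given by the theorem. Then $x_B\preceq x_S$, and $B\subseteq S$ gives $x_B\succeq x_S$.
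\end{proof}

Programs with free variables are covered by taking $\D$ to be a box that is large enough for the bit length of the input. Unboundedness of a feasible program is then decided by maximizing $\langle c,x\rangle$ over $[-1,1]^d$ subject to $Ax\le0$. None of our query bounds depends on the size of the box.

\subsection{Quantum Complexity Model}

The entries of $(A,b)$ are rational numbers of arbitrary bit length. A \emph{row query} is the unitary
\[
|i\rangle|s\rangle\longmapsto|i\rangle|s\oplus\operatorname{enc}(A_i,b_i)\rangle,
\]
where $\operatorname{enc}$ is a fixed-length binary encoding. Outside Section~\ref{sec:tall}, we count only these queries.

Call $U\subseteq[n]$ \emph{searchable} if membership of $i$ in $U$ is a function of $(i,A_i,b_i)$ and of classical data held by the algorithm. Two row queries then implement a coherent membership test. We need two standard forms of Grover search. Both return the rows of the indices they find.

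\begin{lemma}[{\cite{BBHT98,GW02}; see \cite[Lemmas 2.6 and 3.2]{AGN23}}]\label{lem:grover}
Let $U$ be searchable and let $0<\delta\le1/2$.
\begin{enumerate}
\item For an integer $k\ge1$, $\Search(U,k)$ uses $O(\sqrt{n/k}\,\log(1/\delta))$ queries and returns either an element of $U$ or nothing. If $|U|\ge k$, it returns nothing with probability at most $\delta$.
\item For an integer $k\ge0$, $\Collect(U,k)$ uses $O(\sqrt{nk})$ queries. If $|U|\le k$, it returns $U$.
\end{enumerate}
\end{lemma}

The calls $\Search(U,k)$ with $k>n$ and $\Collect(U,0)$ make no queries and find nothing, which is consistent with these guarantees.

\section{The Weighted Cover Framework}\label{sec:framework}

In this section $\D$ is any compact set. Constraint $i$ \emph{conflicts} with a set $\sigma\subseteq\R^d$ if some point of $\sigma$ violates it.

\begin{definition}
An \emph{$(L,M)$-cover} is a pair $(R,\Sigma)$, where $R\subseteq[n]$ and $\Sigma$ is a family of at most $2^L$ closed subsets of $\R^d$, called \emph{cells}, such that
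\begin{enumerate}
\item every point of $P_R$ lies in a cell, and
\item every cell conflicts with at most $M$ of the $n$ constraints.
\end{enumerate}
\end{definition}

\begin{theorem}\label{thm:framework}
Let $L,M,h$ be positive integers with $L\le M$ and $L\le h\le n$. Suppose that~\eqref{eq:lp} has a certificate of size at most $h$, and that we are given an $(L,M)$-cover $(R,\Sigma)$ together with the rows in $R$. Then $O(\sqrt{nhM}\,\log^2n)$ row queries suffice to find, with probability at least $5/6$, a set $S$ of rows with $x_S=x^*$.
\end{theorem}

The algorithm knows the cells, but it does not know which constraints conflict with them.

\subsection{The Algorithm}

The algorithm maintains a set $S\supseteq R$ of rows that it has read, and a weight $w_\sigma>0$ for each cell. The \emph{proposal} of a cell $\sigma$ is
\[
p_\sigma=\best(\sigma\cap\D\cap P_S).
\]
The cell is \emph{live} if $p_\sigma\ne\bot$. Let $W$ be the total weight of the live cells. When $W>0$, define the \emph{scores} and their level sets by
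\[
\theta_i=\frac1W\sum_{\substack{\sigma\text{ live}\\ p_\sigma\text{ violates }i}}w_\sigma,
\qquad
U_j=\{i\in[n]:\theta_i\ge2^{-j}\}.
\]
These quantities always refer to the current $S$ and the current weights. The score $\theta_i$ is determined by row $i$ and the classical state, so each $U_j$ is searchable. Proposals lie in $P_S$, so each $U_j$ is disjoint from $S$.

A \emph{median} is a proposal $y$ of a live cell such that the live cells with $p_\sigma\preceq y$ have weight at least $W/2$, and so do the live cells with $p_\sigma\succeq y$. One is found by sorting the proposals.

Algorithm~\ref{alg:main} uses the parameters
\begin{gather*}
\lambda=\sqrt{M/h},\qquad \kappa=\min\{1,\lambda\},\qquad H=\lceil\kappa h\rceil,\qquad T=400H,\\
\alpha=\frac{L}{2M},\qquad \beta=\frac{L}{2H},\qquad J=\lceil\log(4h)\rceil,\qquad k_j=\lceil\lambda^24^j\rceil .
\end{gather*}
Since $\kappa h=\min\{h,\sqrt{hM}\}\ge L$, we have $\alpha,\beta\le1/2$ and $T\le800\kappa h$. In the application to linear programs $\kappa=1$; smaller values arise only with integer variables.

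\begin{algorithm}[t]
\caption{Sparsification from a weighted cover}\label{alg:main}
\begin{algorithmic}[1]
\State $S\gets R$, and $w_\sigma\gets1$ for all $\sigma\in\Sigma$
\For{rounds $t=1,\dots,T$}
  \Repeat
    \State \textbf{if} no cell is live \textbf{then return} $S$ \label{line:early}
    \State Call $\Search(U_j,k_j)$ for $j=J,J-1,\dots,0$, stopping once an index is found \label{line:scan}
    \If{an index $i$ was found}
      \State $w_\sigma\gets(1-\alpha)w_\sigma$ for each live $\sigma$ whose proposal violates $i$ \label{line:alpha}
      \State $S\gets S\cup\{i\}$
    \EndIf
  \Until{no index was found}
  \State $y\gets$ a median \label{line:median}
  \State Draw $\tau$ uniformly from $(0,\kappa]$, and set $j\gets\max\{a\in\{0,\dots,J\}:2^{-a}\ge\tau\}$
  \State $U\gets\Collect(U_j,k_j-1)$ \label{line:collect}
  \State $w_\sigma\gets(1-\beta)w_\sigma$ for each live $\sigma$ with $p_\sigma\preceq y$ \label{line:beta}
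  \State $S\gets S\cup U$
\EndFor
\State \textbf{return} $S$
\end{algorithmic}
\end{algorithm}

An execution of line~\ref{line:scan} is a \emph{scan}. It is a \emph{hit at level $j$} if the call $\Search(U_j,k_j)$ finds an index. Each hit enlarges $S$, so there are at most $n+T$ scans.

A \emph{miss} is a call $\Search(U_j,k_j)$ that returns nothing although $|U_j|\ge k_j$. We run every search with
\[
\delta=\frac1{100(n+T)(J+1)}.
\]
Then $\log(1/\delta)=O(\log n)$, and the probability that any miss occurs is at most $1/100$. For the analysis, we stop the run at its first miss. Claims~\ref{cl:weights}--\ref{cl:cost} refer to this stopped run. Whenever it reaches line~\ref{line:median}, the last scan has found nothing and has had no miss, so
\begin{equation}\label{eq:clean}
|U_j|\le k_j-1<\lambda^24^j\qquad\text{for all }0\le j\le J.
\end{equation}
In particular, line~\ref{line:collect} returns all of $U_j$.

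\subsection{Correctness}

We first record how the weights change.

\begin{claim}\label{cl:weights}
The following hold throughout the run.
\begin{enumerate}
\item Initially $W\le2^L$, and $W$ never increases.
\item A hit at level $j$ multiplies $W$ by at most $2^{-\alpha2^{-j}}$. An execution of line~\ref{line:beta} multiplies $W$ by at most $2^{-\beta/2}$.
\item A cell that has been penalized $g$ times in line~\ref{line:beta} has weight at least $2^{-L-gL/H}$.
\end{enumerate}
\end{claim}

\begin{proof}
Weights only decrease. Since $S$ only grows, a cell that is not live never becomes live again. This proves the first item.

A hit at level $j$ penalizes cells of total weight $\theta_iW\ge2^{-j}W$, and line~\ref{line:beta} penalizes cells of total weight at least $W/2$. The second item follows from $1-s\le2^{-s}$ for $s\ge0$.

When $\sigma$ is penalized in line~\ref{line:alpha}, a new constraint that conflicts with $\sigma$ enters $S$. This happens at most $M$ times. Since $1-s\ge2^{-2s}$ for $0\le s\le1/2$,
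\[
w_\sigma\ge(1-\alpha)^M(1-\beta)^g\ge2^{-2\alpha M-2\beta g}=2^{-L-gL/H}.\qedhere
\]
\end{proof}

Call a round \emph{high} if it reaches line~\ref{line:median} and its median satisfies $y\succ x^*$. Let $G$ be the number of high rounds. The next two claims show that $G$ is small in expectation, and that a wrong output forces it to be large.

\begin{claim}\label{cl:few}
$\E[G]\le8H$.
\end{claim}

\begin{proof}
Fix a certificate $B$ with $|B|\le h$. Condition on the history up to line~\ref{line:median} of some round, and suppose that this round is high. The threshold $\tau$ has not yet been drawn.

Cells of total weight at least $W/2$ have proposals $p_\sigma\succeq y\succ x^*$. Each of these proposals lies in $\D$, so it violates a constraint of $B$. Hence $\sum_{i\in B}\theta_i\ge1/2$. The constraints of $B$ outside $U_J$ contribute at most $h2^{-J}\le1/4$ to this sum, so
\begin{equation}\label{eq:mass}
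\sum_{i\in B\cap U_J}\theta_i\ge\frac14 .
\end{equation}

Let $i\in U_J$, and let $a\ge0$ be the least level with $i\in U_a$. Then $2^{-a}\ge\theta_i/2$. By~\eqref{eq:clean} we have $1\le|U_a|<\lambda^24^a$, and therefore $2^{-a}\le\min\{1,\lambda\}=\kappa$. The constraint $i$ is collected exactly when $\tau\le2^{-a}$. This has probability
\[
\frac{2^{-a}}{\kappa}\ge\frac{\theta_i}{2\kappa}.
\]
Recall that $U_J\cap S=\emptyset$. By~\eqref{eq:mass}, the conditional expectation of the number of new elements of $B$ collected in a high round is at least $1/(8\kappa)$. At most $h$ elements of $B$ are collected in the whole run. Summing over the rounds gives $\E[G]/(8\kappa)\le h$.
\end{proof}

\begin{claim}\label{cl:many}
If the run returns a set $S$ with $x_S\ne x^*$, then $G\ge98H$.
\end{claim}

\begin{proof}
Write $\hat x=x_S$ for the returned set $S$. Then $\hat x\succ x^*$, so $\hat x$ is a point of $\D\cap P_S$. As $P_S\subseteq P_R$, it lies in some cell $\sigma$. The set of known constraints only grows, so at all times $\sigma$ is live and
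\[
p_\sigma\succeq\hat x\succ x^*.
\]
In particular, the run does not return in line~\ref{line:early}, and it completes all $T$ rounds.

If line~\ref{line:beta} penalizes $\sigma$, then $y\succeq p_\sigma\succ x^*$, so the round is high. Applying Claim~\ref{cl:weights} at the end of the run gives
\[
2^{-L-GL/H}\le w_\sigma\le W\le2^{L-T\beta/2}=2^{-99L}.
\]
Thus $G/H\ge98$.
\end{proof}

\subsection{Number of Row Queries}

\begin{claim}\label{cl:cost}
The expected number of row queries is $O(\sqrt{nhM}\,\log^2n)$.
\end{claim}

\begin{proof}
We bound three contributions.

\emph{Scans that end in a hit.} Since $k_a\ge\lambda^24^a$, the search at level $a$ costs $O(2^{-a}\lambda^{-1}\sqrt n\log n)$ queries. A hit at level $j$ runs only the searches with $a\ge j$. Summing the geometric series, its scan costs $O(2^{-j}\lambda^{-1}\sqrt n\log n)$ queries.

Let $j_1,\dots,j_q$ be the levels of all hits in the run, and suppose $q\ge1$. Just before the last hit some cell is live. At that moment, Claim~\ref{cl:weights} gives
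\[
2^{-401L}=2^{-L-TL/H}\le W\le2^{\,L-\alpha\sum_{s<q}2^{-j_s}}.
\]
Therefore $\sum_{s\le q}2^{-j_s}\le402L/\alpha+1=804M+1$. All these scans together cost
\[
O(M\lambda^{-1}\sqrt n\log n)=O(\sqrt{nhM}\log n).
\]

\emph{Other scans.} There is at most one in each round, and it costs $O((J+1)\sqrt n\log n)$ queries. We have $J=O(\log n)$ and $T\le800\kappa h\le800\sqrt{hM}$. The total is $O(\sqrt{nhM}\log^2n)$.

\emph{Collection.} Level $j$ is chosen only if $\tau\le2^{-j}$, which has probability at most $2^{-j}/\kappa$. Its cost is $O(\sqrt{n(k_j-1)})=O(\lambda2^j\sqrt n)$. The expected total over all levels and rounds is
\[
O\big(T(J+1)\lambda\sqrt n/\kappa\big)=O(\lambda h\sqrt n\log n)=O(\sqrt{nhM}\log n).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:framework}]
Run Algorithm~\ref{alg:main}, and return the current $S$ if the number of queries is about to exceed $20$ times the bound of Claim~\ref{cl:cost}. A wrong output requires one of three events: a miss occurs, the stopped run exceeds this budget, or the stopped run returns a wrong set. By Markov's inequality and Claims~\ref{cl:few}--\ref{cl:cost}, their total probability is at most
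\[
\frac1{100}+\frac1{20}+\frac8{98}<\frac16.\qedhere
\]
\end{proof}

\section{Applications}\label{sec:apps}

We now obtain a cover from a uniform sample and choose the sample size.

\subsection{Constructing Covers}

The following lemma is the form of vertical decomposition that we need. It restates the known fact that a prism is defined by $2d$ hyperplanes~\cite{EHKS17}. Appendix~\ref{app:prisms} gives a short proof that requires no general position. A \emph{word} is an element of $([n]\cup\{*\})^{2d}$.

\begin{lemma}\label{lem:prisms}
There is a rule that assigns to every word $\pi$ a closed, possibly empty polyhedron $\sigma(\pi)\subseteq\R^d$, such that:
\begin{enumerate}
\item $\sigma(\pi)$ can be computed from $\pi$ and the rows whose indices occur in $\pi$;
\item for every $R\subseteq[n]$ and $x\in P_R$, some $\pi\in(R\cup\{*\})^{2d}$ satisfies $x\in\sigma(\pi)\subseteq P_R$.
\end{enumerate}
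\end{lemma}

\begin{lemma}\label{lem:cover}
Let $L=2d\lceil\log(n+1)\rceil$, let $1\le m\le n$, and let $M=\lceil nL/m\rceil$. With $m$ classical row queries, one can read a set $R$ and construct a family $\Sigma$ such that $(R,\Sigma)$ is an $(L,M)$-cover with probability at least $5/6$.
\end{lemma}

\begin{proof}
Let $R$ consist of $m$ independent uniform draws from $[n]$, and put
\[
\Sigma=\{\sigma(\pi):\pi\in(R\cup\{*\})^{2d},\ \sigma(\pi)\subseteq P_R\}.
\]
By Lemma~\ref{lem:prisms}, this family is computable from the rows in $R$ and covers $P_R$. There are $(n+1)^{2d}\le2^L$ words in all, so $|\Sigma|\le2^L$.

For a fixed word $\pi$, the set $\sigma(\pi)$ and its conflicts do not depend on $R$. If $\sigma(\pi)\subseteq P_R$, then $R$ contains none of these conflicts. When there are more than $M$ of them, this has probability at most $(1-M/n)^m\le e^{-L}$. By a union bound over all words, some cell of $\Sigma$ has more than $M$ conflicts with probability at most $(2/e)^L$. This is less than $1/6$, because $L\ge6$.
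\end{proof}

\subsection{Solving Linear Programs Exactly}

\begin{theorem}\label{thm:general}
Let $\D$ be compact, and let $h_0\ge d$ be a known integer such that~\eqref{eq:lp} has a certificate of size at most $h_0$. Then $x^*$ can be computed with probability at least $2/3$ using
\[
O\big(n^{2/3}(h_0d)^{1/3}\log^3n\big)
\]
quantum row queries.
\end{theorem}

\begin{proof}
Let $L$ be as in Lemma~\ref{lem:cover} and let $h=\max\{h_0,L\}$. Then $hL=O(h_0d\log^2n)$. If $hL\ge n$, we read all rows, which takes $n\le(n^2hL)^{1/3}$ queries.

Otherwise, set $m=\lceil(n^2hL)^{1/3}\rceil\le n$ and $M=\lceil nL/m\rceil$. Then $L\le M\le2nL/m$ and $L\le h\le n$. Apply Lemma~\ref{lem:cover}, then Theorem~\ref{thm:framework}, and output $x_S$. Both steps succeed with probability at least $2/3$ in total. The query budget in Theorem~\ref{thm:framework} is enforced even if the cover is invalid, so the number of queries is always at most
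\[
m+O\big(\sqrt{nhM}\log^2n\big)
=m+O\Big(n\sqrt{hL/m}\,\log^2n\Big)
=O\big((n^2hL)^{1/3}\log^2n\big).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By Lemma~\ref{lem:helly} with $z=0$, we may take $h_0=d+1$ in Theorem~\ref{thm:general}. Repeat $O(\log n)$ times and keep the smallest output.
\end{proof}

The rows that have been read determine the same optimum as the full program. A certificate of at most $d+1$ constraints can therefore be extracted from them without further queries.

\subsection{Solving Mixed-Integer Programs Exactly}

\begin{proof}[Proof of Theorem~\ref{thm:mixed}]
For the upper bound, Lemma~\ref{lem:helly} allows $h_0=2^z(d+1)$ in Theorem~\ref{thm:general}, and we amplify as before.

For the lower bound, we use the theorem of Beame and Machmouchi~\cite{BM12} that deciding whether a function $f:[2N-2]\to[N]$ is surjective takes $\Omega(N)$ quantum queries. Let $N=2^d$ and identify $[N]$ with $\D=\{0,1\}^d$. Let constraint $i$ be
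\[
\sum_{a:\,f(i)_a=0}x_a+\sum_{a:\,f(i)_a=1}(1-x_a)\ge1 .
\]
The only point of $\D$ that violates it is $f(i)$. Thus the program is infeasible exactly when $f$ is surjective. A row query can be simulated with two queries to $f$.
\end{proof}

\section{Very Tall Programs via Quantum Sampling}\label{sec:tall}

For $n\gg d^5$, constraint reweighting uses fewer queries than Theorem~\ref{thm:main}. We include the following bound to complete the comparison. It is a routine variant of~\cite{Cla95,OV25}, in which sampled constraints are never discarded and one row query serves all violation tests on that row. The proof is in Appendix~\ref{app:tall}.

\begin{proposition}\label{prop:tall}
For convex $\D$, program~\eqref{eq:lp} can be solved exactly, with high probability, using $\Ot(\sqrt n\,d^{3/2})$ row queries. With quantum random access memory and unit-cost arithmetic, the running time is
\[
\Ot\big(\sqrt n\,d^{5/2}r+d\cdot\Texact(d,\Ot(d^2))\big).
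\]
Here $r$ is the row sparsity of $A$, and $\Texact(d,s)$ is the time needed to compute $x_S$ when $|S|\le s$.
\end{proposition}

We leave open whether the bound of Theorem~\ref{thm:main} can be attained with polynomial work between queries, and whether it is optimal for $d^2\ll n\ll d^5$.

\appendix

\section{Proof of Lemma~\ref{lem:prisms}}\label{app:prisms}

A \emph{system in dimension $k$} is a list $\mathcal E=(E_1,\dots,E_n)$ in which each $E_i$ is a closed halfspace of $\R^k$, all of $\R^k$, or empty. For every system and every $\pi\in([n]\cup\{*\})^{2k}$, we define a closed polyhedron $\sigma_{\mathcal E}(\pi)$ and prove both properties by induction on $k$. Here $P_R$ is replaced by $\bigcap_{i\in R}E_i$. The lemma is the case $k=d$ with $E_i=\{x:\langle A_i,x\rangle\le b_i\}$.

For $k=0$, the empty word is assigned the one-point space $\R^0$. Both properties hold, since a subset of $\R^0$ that contains a point equals $\R^0$.

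\paragraph{Definition for $k\ge1$.}
Write points as $(y,\xi)\in\R^{k-1}\times\R$. Each $E_i$ is of exactly one of three kinds: a \emph{ceiling} $\{\xi\le f_i(y)\}$, a \emph{floor} $\{\xi\ge f_i(y)\}$, or a \emph{wall} $F_i\times\R$. The functions $f_i$ are affine.

Let $\pi=(u,v,\pi')$. We require that $u$ is $*$ or indexes a ceiling, and that $v$ is $*$ or indexes a floor. If either requirement fails, set $\sigma_{\mathcal E}(\pi)=\emptyset$. Otherwise put $f^+=f_u$ and $f^-=f_v$, with $f^+\equiv+\infty$ if $u=*$ and $f^-\equiv-\infty$ if $v=*$. Define a system $\mathcal E'$ in dimension $k-1$ by
\[
E_i'=\begin{cases}
\{y:f^+(y)\le f_i(y)\}&\text{if $E_i$ is a ceiling},\\
\{y:f^-(y)\ge f_i(y)\}&\text{if $E_i$ is a floor},\\
F_i&\text{if $E_i$ is a wall},
\end{cases}
\]
and set
\[
\sigma_{\mathcal E}(\pi)=\{(y,\xi):y\in\sigma_{\mathcal E'}(\pi'),\ f^-(y)\le\xi\le f^+(y)\}.
\]
This is a closed polyhedron.

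\paragraph{First property.}
The requirements on $u,v$ and the functions $f^\pm$ depend only on $E_u$ and $E_v$. Each $E'_i$ depends only on these and on $E_i$. By induction, $\sigma_{\mathcal E'}(\pi')$ is computable from the sets $E_i'$ whose indices occur in $\pi'$. Hence $\sigma_{\mathcal E}(\pi)$ is computable from the sets $E_i$ whose indices occur in $\pi$.

\paragraph{Second property.}
Let $(y_0,\xi_0)\in\bigcap_{i\in R}E_i$. Choose $u$ to minimize $f_u(y_0)$ among the ceilings in $R$, and $v$ to maximize $f_v(y_0)$ among the floors in $R$. In either case choose $*$ if there is none. Then $y_0\in E'_i$ for every $i\in R$. By induction, there is $\pi'\in(R\cup\{*\})^{2k-2}$ with
\[
y_0\in\sigma_{\mathcal E'}(\pi')\subseteq\bigcap_{i\in R}E'_i .
\]
Let $\pi=(u,v,\pi')$. Since $f^-(y_0)\le\xi_0\le f^+(y_0)$, the point $(y_0,\xi_0)$ lies in $\sigma_{\mathcal E}(\pi)$.

Now take any $(y,\xi)\in\sigma_{\mathcal E}(\pi)$ and any $i\in R$, so that $y\in E_i'$. If $E_i$ is a ceiling, then $\xi\le f^+(y)\le f_i(y)$. If it is a floor, then $\xi\ge f^-(y)\ge f_i(y)$. If it is a wall, then $y\in F_i$. In each case $(y,\xi)\in E_i$. \qed

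\section{Proof of Proposition~\ref{prop:tall}}\label{app:tall}

We use the sampler of Apers and de Wolf~\cite{AW22}, restated in~\cite[Lemma 9]{OV25}. Given query access to probabilities $q_1,\dots,q_n$ of $O(\log n)$ bits each, it outputs a set containing each $i$ independently with probability $q_i$, up to inverse-polynomial error. Its expected time and number of queries are $\Ot\big(\sqrt{n(1+\sum_iq_i)}\big)$. We take the total error of all calls to be at most $1/100$ and analyze exact sampling.

\paragraph{The algorithm.}
Let $\ell=\lceil\log n\rceil$. Start with $S=\emptyset$ and perform $(d+1)(\ell+1)$ rounds. In round $t$, compute $x^{(t)}=x_S$, and stop if it is $\bot$. Let $V_t$ be the set of constraints violated by $x^{(t)}$, and define
\[
q_{t,i}=\begin{cases}2^{\,|\{s<t\,:\,i\in V_s\}|-\ell}&\text{if }i\in V_t,\\0&\text{otherwise.}\end{cases}
\]
Add each $i$ to $S$ independently with probability $q_{t,i}$. At the end, output $x_S$.

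A constraint that is violated for the $(\ell+1)$st time is added with probability one and is never violated again. In particular, $q_{t,i}\le1$.

\paragraph{Correctness.}
Let $B$ be a certificate with $|B|\le d+1$. Once $x_S=x^*$, this remains true as $S$ grows. Every round with $x^{(t)}\ne x^*$ violates a constraint of $B$. If all rounds are of this kind, then each element of $B$ is violated $\ell+1$ times, and $B\subseteq S$ at the end. In either case the output is $x^*$.

\paragraph{Size of the samples.}
Write $q_t(V)=\sum_{i\in V}q_{t,i}$, and let $S_t$ be the set $S$ at the start of round $t$. For a fixed $V\subseteq[n]$, the sequence
\[
Z_t(V)=\mathbf 1[S_t\cap V=\emptyset]\cdot\exp\Big(\sum_{s<t}q_s(V)\Big)
\]
is a nonnegative supermartingale with $Z_1(V)=1$, because $\prod_{i\in V}(1-q_{t,i})\le e^{-q_t(V)}$. Let $\Lambda=(d+3)\ln(n+1)$. The probability that $Z_t(V)$ ever reaches $e^\Lambda$ is at most $e^{-\Lambda}$.

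By Lemma~\ref{lem:helly}, every $x^{(t)}$ equals $x_{B'}$ for some set $B'$ of at most $d+1$ constraints. Thus all the sets $V_t$ belong to a fixed family of at most $(n+1)^{d+1}$ sets. Except with probability $(n+1)^{-2}\le1/25$, we therefore have $Z_t(V_t)<e^\Lambda$ for all $t$. As $S_t\cap V_t=\emptyset$, this means $\sum_{s<t}q_s(V_t)<\Lambda$. For $i\in V_t$, summing a geometric series gives $q_{t,i}=2^{-\ell}+\sum_{s<t}q_{s,i}$. Hence, outside the exceptional event,
\begin{equation}\label{eq:small}
\sum_iq_{t,i}\le n2^{-\ell}+\sum_{s<t}q_s(V_t)\le1+\Lambda\qquad\text{for all }t.
\end{equation}

\paragraph{Cost.}
Count only the rounds before the first failure of~\eqref{eq:small}. In these rounds the sampler takes $\Ot(d\sqrt{nd})$ expected steps in total, and the expected number of sampled rows is $O(d^2\log^2n)$. We abort, returning the last point computed, if either quantity would exceed $20$ times its bound. The algorithm then fails with probability at most $1/100+1/25+2/20<1/3$.

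One evaluation of $q_{t,i}$ uses $O(1)$ row queries and $\Ot(dr)$ arithmetic operations. Each of the $\Ot(d)$ rounds also solves one program with $\Ot(d^2)$ constraints. Repeating $O(\log n)$ times gives the stated bounds with high probability. \qed

\end{document}
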